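# Minimal Support Sets on Random Examples: Tight Gaps for Decision Tree Size and Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a decision tree to a minimal support set is known to be costly on specially built instances. We show that it can be almost as costly on uniformly random examples, and we prove matching upper bounds. Take $n$ uniformly random examples on $m$ binary features, where $\log^8 n\le m\le n^{O(1)}$. With high probability, the largest gap over all labellings is $\Theta(n/(\log n\log\log n))$ for size and $(1+o(1))\log n/\log\log n$ for height. The constant for size lies asymptotically between $1/9$ and $1/4$, and it tends to $1/8$ along an infinite sequence of $n$. One complete tree, chosen before the examples are drawn, gives both lower bounds. For every labelling rule chosen in advance and computed by a tree of polylogarithmic size, we also bound the size gap from both sides in terms of feature influences.

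## 1 Approximation on Random Examples

Draw $n$ examples independently and uniformly from $\{0,1\}^m$, and regard the coordinates as features $f_1,\dots,f_m$. A *target* is a function $c:\{0,1\}^m\to\{-1,+1\}$. Labelling the examples by $c$ gives a classification instance (CI) $E_c$. A target or a set of features is *fixed* if it is chosen independently of the examples; it may depend on $n$ and $m$.

We write $S_k=\{f_1,\dots,f_k\}$ and $L=\log n$, with logarithms to base 2. Throughout, $m\le n^C$ for a constant $C$, and "w.h.p." means with probability tending to 1, uniformly in $m$.

A set $S$ of features is a *support set* for a CI $E$ if no positive example agrees with a negative one on $S$. Minimality refers to inclusion. The size of a decision tree (DT) is its number of inner nodes, and its height is the largest number of tests on a path. Let $dts(E,S)$ and $dth(E,S)$ be the minimum size and height of a DT for $E$ with features in $S$. Let $dts(E)$ and $dth(E)$ be the unrestricted minima. Put
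$$ms(E)=\min_S dts(E,S),\qquad mh(E)=\min_S dth(E,S),$$
where $S$ ranges over the minimal support sets. The *size gap* of $E$ is $ms(E)/dts(E)$ and its *height gap* is $mh(E)/dth(E)$. Both are 1 if all labels coincide.

**Results.** The source paper [1] obtains large gaps by adding features defined from the labels to the truth table of parity. We ask how much of these gaps remains when all features are independent coin flips. The last two rows below hold w.h.p. for $L^8\le m\le n^C$ (Theorems 4, 9 and 11).

| | size gap | height gap |
|---|---|---|
| the CIs built in [1] | $\Omega(n/L)$ | $\ge(1-o(1))\,L/\log L$ |
| random examples, one fixed target | $\ge(\frac19-o(1))\,n/(L\log L)$ | $\ge(1-o(1))\,L/\log L$ |
| random examples, all targets at once | $\le(\frac14+o(1))\,n/(L\log L)$ | $\le(1+o(1))\,L/\log L$ |

So on random examples the height bound of [1] is the exact asymptotic answer, while the size bound loses a factor $\Theta(\log\log n)$. Along an infinite sequence of $n$, both constants for size become $1/8$. We do not determine the constant for the other values of $n$. Section 1.4 treats individual targets and shows that a single new example can remove an exponential gap.

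**Earlier work.** Minimal support sets are the starting point of the exact algorithms in [2, 3], and support sets are used to discard features before computing a DT in [4, 5]. The closest results to ours are the constructions in [1]; see also [2]. Learning with few features and recovering support sets from samples are studied in [6, 7].

The scale $2\log n$ in Lemma 2 is familiar from keys of random tables [8]. Lemma 3 is a form of Occam's razor [9]. Lemma 5 uses the second moment proof of the multivariate covering lemma [10, 11]. The new ingredients are Lemma 7 and Lemma 1. The latter shows that the complete tree used in [1] for height is both a worst target and an optimal way to memorise labels.

**Basic facts.** A *witness for $f$ in $S$* is a pair of examples with different labels that differ in $f\in S$ and agree on $S-f:=S\setminus\{f\}$. If there is one, then every support set inside $S$ contains $f$. A support set is minimal exactly when each of its features has a witness in it. We also use two counts.

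- **(F1)** If $S$ is a support set, then any $r\ge1$ examples are classified by a DT on $S$ of size at most $r-1$.
- **(F2)** There are at most $\sum_{j\le s}4^j2^{j+1}r^j\le4(8r)^s$ DTs of size at most $s$ on $r\ge1$ features.

For a target $c$ and a set $A$ of features, let $c_A$ be the conditional expectation of $c$ given the values on $A$. Let $u(A)$ be the probability that two random points, conditioned to agree on $A$, have different labels. In terms of Fourier coefficients,
$$u(A)=\tfrac12\big(1-\mathbb E[c_A^2]\big)=\tfrac12\sum_{U\not\subseteq A}\hat c(U)^2 .$$
The following facts are immediate.

- **(F3)** The function $u$ is non-increasing, and $u(A\cap B)\le u(A)+u(B)$.
- **(F4)** Every function of the features in $A$ disagrees with $c$ with probability at least $u(A)/2$.
- **(F5)** For $f\in A$, two random points that agree on $A-f$ and differ in $f$ have different labels with probability $2u(A-f)-u(A)\ge u(A-f)$.

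### 1.1 For Size: Lower Bound

Let $k=2^d-1$ with $d\ge1$. As in [1], $T^k$ is the complete DT of height $d$ whose inner nodes carry the distinct features $f_1,\dots,f_k$. Its left leaves are negative and its right leaves are positive. Let $c$ be the target that it computes. Flipping all features on the lowest level negates $c$, so $\mathbb E[c]=0$. For $A\subseteq S_k$, let $I(A)$ be the mutual information between the label of a random point and its values on $A$.

► **Lemma 1.** *Every $A\subsetneq S_k$ satisfies $\mathbb E[c_A^2]\le|A|/(k+1)$. Every $A\subseteq S_k$ satisfies $I(A)\le|A|/k$.*

**Proof.** Put $w(A)=(k+1)\mathbb E[c_A^2]$. For $A=S_k$ we have $w(A)=|A|+1\le2|A|$. We show by induction on $d$ that $w(A)\le|A|$ for proper subsets. If $d=1$, then $A=\emptyset$ and $w(A)=0$.

For $d>1$, let $A_0,A_1$ be the parts of $A$ in the two subtrees of the root, and let $w_0,w_1$ be their values of $w$ in those subtrees. If $A$ contains the root feature, then one of the two parts is proper, and
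$$w(A)=w_0+w_1\le|A_0|+|A_1|+1=|A|.$$
Otherwise $c_A$ is the average of two independent variables of mean zero, and $w(A)=(w_0+w_1)/2\le|A_0|+|A_1|=|A|$.

The binary entropy of $p$ is at least $4p(1-p)$. Taking $p=(1+c_A)/2$ gives $I(A)\le\mathbb E[c_A^2]$. Together with $I(S_k)=1$, this proves the second claim. ◀

► **Lemma 2.** *Let $F$ be a fixed nonempty set of features. W.h.p., for every target, every minimal support set contains at most $2L+\log|F|+1$ features of $F$. In particular, w.h.p. all minimal support sets have at most $(C+3)L$ features.*

**Proof.** Let $t=\lceil2L+\log|F|+1\rceil$, and suppose that a minimal support set contains a set $A\subseteq F$ of size $t$. For each $f\in A$, some two examples differ in $f$ and agree on $A-f$. These $t$ pairs form a forest on the examples, because along a cycle some feature would change exactly once.

For a given $A$ and a given forest with edges labelled by $A$, the required differences occur with probability $2^{-t^2}$. The total probability is at most $|F|^tn^{2t}2^{-t^2}\le2^{-t}$. ◀

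For any target $c$, let $H(c\mid S)$ be the entropy of the label of a random point given its values on $S$.

► **Lemma 3.** *Let $c$ be a fixed target and let $\varepsilon>0$ be constant. W.h.p. every minimal support set $S$ of $E_c$ satisfies*

*(a) $dts(E_c,S)\ge(H(c\mid S)-\varepsilon)\,n/\log L$, and*

*(b) $dts(E_c,S)\ge n\,u(S)/L-L^2$.*

**Proof.** By Lemma 2, it suffices to consider the $2^{O(L^2)}$ sets of at most $(C+3)L$ features. Fix such a set $S$. We show that each bound fails with probability $e^{-\Omega(L^3)}$.

(a) Write $H=H(c\mid S)$ and assume $H>\varepsilon$. Let $\pi(x)$ be the probability that a random point agreeing with $x$ on $S$ has label $c(x)$. The variable $-\log\pi(x)$ is non-negative, has mean $H$, and has second moment at most $2\max_{0<p\le1}p\log^2p<3$. By the one-sided Bernstein inequality, the examples $e$ satisfy
$$\prod_e\pi(e)\le2^{-(H-\varepsilon/2)n}\tag{1}$$
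except with probability $e^{-\Omega(n)}$.

Condition on the values of all examples on $S$. The left side of (1) is then the conditional probability of the observed sequence of labels. A DT on $S$ predicts one sequence. Hence the probability that this DT is correct and (1) holds is at most $2^{-(H-\varepsilon/2)n}$. By (F2), at most $2^{(H-\varepsilon+o(1))n}$ DTs on $S$ violate the size bound in (a). A union bound gives failure probability $e^{-\Omega(n)}$.

(b) We may assume $nu(S)\ge L^3$. By (F2), there are $e^{o(nu(S))}$ DTs on $S$ of size at most $nu(S)/L$. By (F4), each classifies $E_c$ with probability at most $e^{-nu(S)/2}$. ◀

► **Theorem 4.** *Let $k+1$ be a power of two with $2L\le k\le m\le n^C$, and let $E$ be the random CI labelled by $T^k$. Then $dts(E)\le k$, and w.h.p.*
$$ms(E)\ge\Big(1-\frac{2L}{k}-o(1)\Big)\frac{n}{\log L}.$$
*If $3L<k+1\le6L$, then w.h.p. the size gap is at least $(\frac19-o(1))\,n/(L\log L)$. If $k=(4+o(1))L$, then $\frac19$ can be replaced by $\frac18$.*

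**Proof.** By Lemmas 1 and 2, w.h.p. every minimal support set $S$ satisfies
$$H(c\mid S)=1-I(S\cap S_k)\ge1-\frac{2L+\log k+1}{k}.$$
Lemma 3(a), with $\varepsilon$ arbitrarily small, gives the bound on $ms(E)$. With $\alpha=L/k$, the size gap is therefore at least $(\alpha(1-2\alpha)-o(1))\,n/(L\log L)$. The function $\alpha(1-2\alpha)$ is at least $1/9$ on $[1/6,1/3]$ and equals $1/8$ at $1/4$. ◀

### 1.2 For Size: Upper Bound

We now allow the target to be chosen after the examples are seen. The plan is to keep about $2L$ features of an optimal DT inside a minimal support set, and to memorise the examples that these features do not classify. The first step shows that a node can memorise almost $\log L$ labels.

► **Lemma 5.** *Let $t=2^d-1$ and $\delta\in(0,1)$ be constants. Take $q\le(1-\delta)t\log L$ independent uniform examples on at least $L/2$ features. With probability $1-\exp(-L^{\Omega(1)})$, each of their $2^q$ labellings is realised by a DT of size $t$.*

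**Proof.** By adding examples, we may assume $q=\lfloor(1-\delta)t\log L\rfloor$. Fix labels $y_1,\dots,y_q$, and let $c$ be the function of $T^t$.

Give each inner node of $T^t$ its own pool of $K=\lceil L^{1-\delta/2}\rceil$ features. A choice $\sigma$ of one feature from each pool turns the examples into independent uniform points $z_1,\dots,z_q\in\{0,1\}^t$. For $A\subseteq S_t$, put
$$\rho_A(\sigma)=\prod_{i=1}^q\big(1+y_i\,c_A(z_i)\big).$$
Call $\sigma$ *correct* if $c(z_i)=y_i$ for all $i$. Call it *good* if, in addition, $\rho_A(\sigma)\le K^{|A|}$ for all $A$.

A choice is correct with probability $2^{-q}$. Conditioned on this, the variables $\log(1+y_ic_A(z_i))$ are independent and lie in $[1-t,1]$. Each has mean $I(A)$, by the symmetry between the two labels. By Lemma 1, their sum has mean at most $(1-\delta)|A|\log L$.

Since $\rho_\emptyset=1$, Chebyshev's inequality shows that a correct choice is good with probability $1-o(1)$. So the number $Z$ of good choices satisfies $\mathbb E Z\ge\frac12K^t2^{-q}$.

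Now condition on the points of a good choice $\sigma$. At most $K^{t-|A|}$ choices agree with $\sigma$ exactly on the nodes in $A$. Each of them is correct with probability $2^{-q}\rho_A(\sigma)\le2^{-q}K^{|A|}$. Summing over $A$ gives $\mathbb E[Z^2]\le\mathbb E Z\cdot2^tK^t2^{-q}$. Therefore
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z^2]}\ge2^{-t-1}.$$

There are enough features for $\Omega(L^{\delta/2})$ independent attempts. A union bound over the $2^q\le L^t$ labellings completes the proof. ◀

Call an event *overwhelming* if it fails with probability $e^{-\Omega(L^4)}$. The implied constants below are uniform, so any $2^{O(L^3)}$ of these events hold together w.h.p.

To show that an event is overwhelming, we may use the *Poisson model*, in which the number of examples is Poisson with mean $n$. This is valid because that number equals $n$ with probability $\Omega(n^{-1/2})$. In this model, disjoint subcubes receive independent samples.

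Fix a constant $\varepsilon\in(0,1)$. Put $a=\lfloor2L-\sqrt L\rfloor$, and let $P$ be the least power of two with $P\ge(1+\varepsilon)n/\log L$.

► **Lemma 6.** *W.h.p. the following holds for every target and every support set $S$ with $|S|\ge a$. If a subcube $Q$ is defined by the values of $r\le\sqrt L$ features of $S$, then the examples in $Q$ are classified by a DT on $S$ of size at most $(1+\varepsilon)2^{-r}P$.*

**Proof.** Choose constants $t=2^d-1$ and $\delta>0$ with $2^d/(1+\varepsilon)\le(1-2\delta)t$. Fix $Q$ and a set $A$ of $a$ features that includes those defining $Q$. There are $2^{O(L^2)}$ such choices.

Split $Q$ into $N=2^{-r-d}P=n^{1-o(1)}$ cells by testing $\log N$ further features of $A$. At least $L/2$ features of $A$ remain unused. Call a cell *bad* if some labelling of its examples is not realised by a DT of size at most $t$ on $A$. This notion does not depend on the target.

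In the Poisson model, the number $W$ of examples in a cell has mean $2^dn/P\le(1-2\delta)t\log L$. By the Chernoff bound and Lemma 5, the cell is bad with probability $L^{-\Omega(1)}$. The Cauchy–Schwarz inequality gives $\mathbb E[W\mathbf 1_{\rm bad}]=o(1)$.

It is overwhelming that no cell has more than $L^4$ examples. Apply Hoeffding's inequality to the $N$ independent variables $\min\{W,L^4\}\mathbf 1_{\rm bad}$. It is then overwhelming that the bad cells contain at most $\varepsilon N$ examples in total.

Given $S$, take $A\subseteq S$ and use (F1) in the bad cells. The resulting DT has size at most $(N-1)+tN+\varepsilon N\le(1+\varepsilon)2^{-r}P$. ◀

Minimising a support set could discard the features that we want to keep. The next lemma prevents this. Call a DT *small* if its size is at most $L^2$. By (F2), there are $2^{O(L^3)}$ small DTs.

► **Lemma 7.** *Let $m\ge L^8$. W.h.p., for every target $c$ computed by a small DT and every set $A$ of $a$ features, $E_c$ has a minimal support set of at most $2L$ features that contains*
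$$A^*=\{f\in A: u(A-f)\ge L^{-4}\}.$$

**Proof.** Fix the DT and $A$. It suffices to show that the conclusion is overwhelming. First reveal only the features in $A$ and those of the DT. This determines all labels.

A *class* is the set of examples with given values on $A$. Let $G$ be the graph joining examples of the same class that have different labels. For $f\in A$, group the classes into the $2^{a-1}$ pairs that differ only in $f$. Let $N_f$ count the pairs that contain a witness for $f$ in $A$. Put
$$\nu=n2^{-a},\qquad N=\tfrac12n^22^{-a}\max\{u(A),L^{-4}\}.$$
Then $\nu=n^{-1+o(1)}$ and $2^{\sqrt L}/(2L^4)\le N\le2^{\sqrt L}$. We claim that the following event is overwhelming:

> (2) Every class has at most $L^4$ examples, $G$ has at most $1.1N$ edges, and $N_f\ge0.9N$ for all $f\in A^*$.

Work in the Poisson model. Let $Z$ count the examples in classes of size at least three. Then
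$$\mathbb E[e^Z]\le\big(1+(e\nu)^3\big)^{2^a}=1+o(1),$$
so $Z\le L^4$ is overwhelming. Those classes then contribute at most $L^8=o(N)$ edges.

The number of classes consisting of two differently labelled examples is a sum of independent indicators. Its mean is at most $2^a\nu^2u(A)/2\le N$.

For $f\in A^*$, count the pairs of classes that have one example each, with different labels. This is also a sum of independent indicators. By (F3) and (F5), its mean is at least $2^{a-1}\nu^2e^{-2\nu}u(A-f)\ge(1-o(1))N$. Chernoff bounds now prove the claim.

Return to exactly $n$ examples and fix an outcome satisfying (2). Choose an integer $b$ with
$$1.2\ln L\le N2^{-b}<2.4\ln L.$$
Then $b\le\sqrt L$ and $L^4=o(2^b)$. A block $B$ of $b$ unrevealed features gives the examples independent uniform colours in $\{0,1\}^b$. The set $A\cup B$ is a support set exactly when this colouring of $G$ is proper.

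Colour the examples one at a time, and let $d_x\le L^4$ be the number of earlier neighbours of the example $x$. The colouring is proper with probability at least
$$\prod_x(1-d_x2^{-b})\ge\exp\big(-(1.1+o(1))N2^{-b}\big)\ge L^{-2.7}.$$

Adding one vector modulo 2 to all colours in a class preserves properness. Hence, conditioned on properness, examples from distinct classes still have independent uniform colours.

For $f\in A^*$, choose one witness from each of the $N_f$ pairs of classes. The conditional probability that none of them has two equal colours is $(1-2^{-b})^{N_f}\le L^{-1.08}$. Since $|A^*|\le2L$, the following holds with probability at least $L^{-3}$: the set $A\cup B$ is a support set, and every $f\in A^*$ has a witness in it. In that case, any minimal support set inside $A\cup B$ is as required.

As $m\ge L^8$, there are at least $L^7$ disjoint blocks. All of them fail with probability at most $e^{-L^4}$. ◀

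► **Lemma 8.** *Let $c$ be a fixed target computed by a DT of size $s$, and let $S$ be a fixed set of features. It is overwhelming that either $S$ is not a support set for $E_c$, or*
$$dts(E_c,S)\le s+|S|\big(2nu(S)+L^4\big).$$

**Proof.** Replace the features outside $S$ by random constants. The resulting DT has expected error $u(S)$ with respect to $c$. So some fixed DT on $S$ of size at most $s$ has error at most $u(S)$. By the Chernoff bound, it is overwhelming that this DT misclassifies at most $2nu(S)+L^4$ examples.

Suppose that $S$ is a support set. To repair a misclassified example, replace its leaf by a path that tests all features of $S$. Examples that leave the path keep the old label. Those that reach its end agree with the repaired example on $S$, and they receive its label. ◀

► **Theorem 9.** *Let $L^8\le m\le n^C$, and let $\Gamma$ be the largest size gap of $E_c$ over all targets $c$. W.h.p.*
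$$\Big(\frac19-o(1)\Big)\frac{n}{L\log L}\le\Gamma\le\Big(\frac14+o(1)\Big)\frac{n}{L\log L}.$$
*Along an infinite sequence of values of $n$, w.h.p. $\Gamma=(\frac18+o(1))\,n/(L\log L)$.*

**Proof.** Theorem 4 gives the first inequality. For the upper bounds we show that w.h.p.
$$\Gamma\le(1+\varepsilon)\Big(\frac18+o(1)\Big)\frac PL.\tag{3}$$
Assume the conclusions of Lemmas 6 and 7. Assume also that of Lemma 8 for all small DTs and all sets of at most $2L$ features.

Consider any target, its CI $E$, and a smallest DT $T$ for $E$, of size $s\ge1$. If $s>L^2$, then (F1) bounds the gap by $n/L^2=o(P/L)$. Otherwise we replace the target by the function of the small DT $T$, which does not change $E$.

*Choosing the features.* If $s\le a$, let $A$ be any set of $a$ features containing those of $T$. Then $u(A)=0$.

Suppose that $s>a$. No path of $T$ repeats a feature, so a node at depth $r$ corresponds to a subcube of measure $2^{-r}$. Cut $T$ at depth $D=\lceil3\log L\rceil$. The cut tree has $\ell\le s+1$ leaves, and its new leaves have total measure at most $s2^{-D}\le1/L$.

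Order these $\ell$ leaves cyclically from left to right, and put $g=\min\{\ell,a-4D\}$. By averaging, some $g$ consecutive leaves have total measure at least
$$\frac g\ell\ge\frac{a-4D}{s+1}=\frac{2L}s-o(1).$$
They form at most two ordinary intervals. An interval of $i$ leaves has at most $i-1+2D$ proper ancestors. Indeed, $i-1$ ancestors have leaves of the interval below both children, and the others lie above its first or last leaf.

Let $T'$ consist of the proper ancestors of the $g$ leaves and their children. It has at most $a$ inner nodes. Call a leaf of $T'$ *open* if it is not a leaf of $T$. The open leaves have total measure at most $1-2L/s+o(1)$. Let $A$ be a set of $a$ features containing those of $T'$.

*Building the DT.* Let $S$ be the minimal support set that Lemma 7 gives for $A$. If $u(A)<L^{-4}$, then (F3) yields
$$u(S)\le u(A^*)\le u(A)+\sum_{f\in A\setminus A^*}u(A-f)=O(L^{-3}).$$
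By Lemma 8, $dts(E,S)=O(n/L^2)=o(P/L)$.

If $u(A)\ge L^{-4}$, then $s>a$ and $A=A^*\subseteq S$. Complete every open leaf of $T'$ by Lemma 6. This gives
$$dts(E,S)\le a+(1+\varepsilon)\Big(1-\frac{2L}s+o(1)\Big)P.$$
Divide by $s$ and use $\alpha(1-2\alpha)\le1/8$ for $\alpha=L/s$. This proves (3).

*The constants.* We have $P<2(1+\varepsilon)n/\log L$, and $\varepsilon$ is arbitrary. This gives the constant $1/4$.

Finally, let $j$ run through the powers of two and take $n=\lfloor2^j\log j/(1+2\varepsilon)\rfloor$. Then $L=(1+o(1))j$, and for large $j$ we have $P=2^j=(1+2\varepsilon+o(1))\,n/\log L$. Theorem 4 with $k=4j-1$ gives the lower constant $1/8$, while (3) gives the upper constant $(1+\varepsilon)(1+2\varepsilon)/8$. Letting $\varepsilon$ tend to zero slowly enough with $j$ yields the sequence. ◀

### 1.3 For Height

Let $F$ be the set of the first $\lfloor3L\rfloor$ features.

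► **Lemma 10.** *If $m\ge3L$, then w.h.p. the following hold.*

*(a) On every set of at most $L/2$ features, all assignments occur among the examples.*

*(b) No two examples agree on $F$.*

*(c) No $r=\lceil5L/\log L\rceil$ examples agree on $\lceil L\rceil$ features of $F$.*

**Proof.** By union bounds, (a) fails with probability at most $2^{O(L^2)}e^{-\sqrt n}$, and (b) fails with probability at most $n^22^{-|F|}=O(1/n)$. For (c), the bound is
$$2^{|F|}\binom nr n^{-(r-1)}\le\frac{n^4}{r!}=n^{-1+o(1)}.\qquad◀$$

► **Theorem 11.** *Let $6L\le m\le n^C$. W.h.p. the largest height gap of $E_c$ over all targets $c$ is $(1+o(1))\,L/\log L$. The fixed target $T^k$ with $3L<k+1\le6L$ attains this value w.h.p.*

**Proof.** Let $E$ be labelled by $T^k$. Then $dth(E)\le\log(6L)$, and Theorem 4 gives $ms(E)=\Omega(n/\log L)$. A DT of height $h$ has size less than $2^h$. Hence $mh(E)\ge L-\log\log L-O(1)$, which proves the lower bound.

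For the upper bound, assume Lemma 10. Take any target, its CI $E$, and a DT $T$ for $E$ of minimum height $h$.

Suppose that $h\le\log L-1$. Then $T$ has fewer than $L/2$ features. Let $S$ consist of those on which its function depends. This is a support set, and by (a) each of its features has a witness in it. Setting the other features of $T$ to 0 gives a DT on $S$ of height at most $h$. So the gap is 1.

Suppose that $h>\log L-1$. By (b), $F$ contains a minimal support set $S$. Test $\lceil L\rceil$ features of $S$, or all of them if there are fewer. By (c) and (F1), at most $5L/\log L$ further tests suffice in every branch. So $mh(E)\le(1+o(1))L$, and the bound follows. ◀

### 1.4 For a Given Target

We finish by describing which fixed targets have a large size gap, and for which sample sizes.

► **Lemma 12.** *Fix a target, a set $A$, and a feature $f\in A$ with $u(A-f)>0$. The probability that $f$ has no witness in $A$ is*
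$$O\left(\frac{2^{|A|}n^{-2}+n^{-1}}{u(A-f)}\right).$$

**Proof.** Let $Y$ count the witnesses. By (F5), $\mathbb EY\ge\binom n22^{-|A|}u(A-f)$. Disjoint pairs of examples are independent. Given that one pair is a witness, a pair sharing one example with it is a witness with probability at most $2^{-|A|}$. Thus $\operatorname{Var}Y\le(1+2n2^{-|A|})\,\mathbb EY$, and Chebyshev's inequality gives the claim. ◀

The *influence* $p_j$ of $f_j$ is the probability that flipping $f_j$ changes the label of a random point. Number the features so that $p_1\ge\dots\ge p_m$, and put $p_{m+1}=0$. The set of all features except $f_j$ has $u$-value $p_j/2$. So (F3) gives
$$\max_{f_j\notin A}p_j\le2u(A)\le\sum_{f_j\notin A}p_j.\tag{4}$$
For $\theta>0$, define
$$\Phi(\theta)=\max\{np_j:\ n^2p_j\le\theta\,2^j\}.$$

► **Theorem 13.** *Let $m\le n^C$, and let $c$ be a fixed target computed by a DT of size $s$, where $1\le s\le L^{O(1)}$. W.h.p.*
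$$\frac{\Phi(1/(sL))}{2L}-L^2\ \le\ ms(E_c)\ \le\ L^{O(1)}\big(1+\Phi(L^2)\big).$$

**Proof.** Let $j$ be the least index with $n^2p_j\le2^j/(sL)$. Then $j\le3L$ and $\Phi(1/(sL))=np_j$. At most $s$ influences are non-zero. By (4), the expected number of differently labelled pairs that agree on $S_{j-1}$ is at most $\binom n22^{1-j}sp_j/2\le1/L$. So w.h.p. $S_{j-1}$ is a support set.

For the lower bound we may assume $p_j>0$. No minimal support set $S$ contains $S_j$, so (4) gives $u(S)\ge p_j/2$. Now apply Lemma 3(b).

For the upper bound, take a minimal support set $S\subseteq S_{j-1}$. By Lemma 12 and a union bound, w.h.p. every $f_i\in S_{j-1}$ with
$$p_i\ge L^2\max\{2^{j-1}n^{-2},\,n^{-1}\}$$
has a witness in $S_{j-1}$, and hence lies in $S$. For a feature $f_i\notin S$, this leaves three cases.

- If $i\ge j$, then $np_i\le np_j\le\Phi(L^2)$.
- If $i<j$ and $p_i<L^2/n$, then $np_i<L^2$.
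- If $i<j$ and $p_i<L^22^{j-1}n^{-2}$, then $p_{j-1}$ obeys the same bound, so $np_{j-1}\le\Phi(L^2)$. The choice of $j$ gives $2^{j-1}n^{-2}<sLp_{j-1}$. Hence $np_i\le sL^3\Phi(L^2)$.

By (4), $nu(S)\le s^2L^3(1+\Phi(L^2))$. Lemma 8, applied to all subsets of $S_{j-1}$, gives the upper bound. ◀

For example, fix $r\ge1$ and take a DT with $r$ leaves. Replace each leaf by a decision list of length $\lceil2L\rceil$ with alternating labels, using distinct features throughout. The non-zero influences are $p_j=\Theta(2^{-j/r})$. Theorem 13 shows that w.h.p. the size gap is
$$n^{(r-1)/(r+1)+o(1)}.$$
So one list has no polynomial gap, two lists give the exponent $1/3$, and three give $1/2$.

For the complete tree, the gap stays exponential up to the moment at which it disappears.

► **Theorem 14.** *Let $k=2^d-1$ tend to infinity, and let $k\le m\le2^k$. Draw uniform examples one at a time and label them by $T^k$. W.h.p. there is a time $\tau$, with $2^{k/2}/k\le\tau\le\lceil k^22^{k/2}\rceil$, such that the size gap is at least $2^{k/2}/(2k^5)$ after $\tau-1$ examples and exactly 1 from the $\tau$-th example on.*

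**Proof.** The set $S_k$ is always a support set. Let $\tau$ be the first time at which it is minimal. It stays minimal afterwards, since witnesses persist.

Put $n_0=\lfloor2^{k/2}/k\rfloor$. Lemma 2 with $F=S_k$ shows that w.h.p. $\tau>n_0$. By Lemma 1, every set $A\not\supseteq S_k$ has $u(A)\ge1/(k+1)$. Lemma 12 and a union bound over $S_k$ then show that w.h.p. $\tau\le\lceil k^22^{k/2}\rceil$.

By (F4), a DT that omits a feature of $S_k$ classifies the first $n_0$ examples with probability at most $e^{-n_0/(2k+2)}$. By (F2), there are $e^{O(n_0/k^2)}$ DTs of size at most $n_0/k^3$. So w.h.p. every DT of at most that size that classifies the first $n_0$ examples uses all of $S_k$.

Consequently, the optimal size is exactly $k$ at all times from $n_0$ on, and the gap is 1 from time $\tau$ on. At time $\tau-1\ge n_0$, every minimal support set omits a feature of $S_k$. The gap at that time is therefore at least $n_0/k^4\ge2^{k/2}/(2k^5)$. ◀
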